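# Relative Gradient Magnitudes From Top-K Coordinates Alone: Minimax Limits of Frozen-Model Attacks on Secure Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sami and Güler showed that a server that freezes the model can defeat sparsified secure aggregation, by solving a linear system built from the users' coordinates and the aggregates. Their attack needs at least as many rounds as there are users. We show that under top-K sparsification with error accumulation, the coordinates of a single user already encode the relative magnitudes of its gradient. Let $\Delta\in\mathbb R^d$ be a frozen gradient with $K\|\Delta\|_2^2/\|\Delta\|_1^2=O(1/L)$. Suppose that one entry has magnitude about $\|\Delta\|_1/(KP)$, and that the initial accumulated error is $O(\|\Delta\|_1/K)$ in every entry. From $J$ rounds of coordinates, and no values, we recover $|\Delta|/\|\Delta\|_1$ with total variation error $O(1/P+P/L+d/(KJ))$, for any number of users. We also prove a matching lower bound for every attack, including attacks that use the aggregates. The lower bound uses a nonzero initial error, as arises when the model is frozen during training.**

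***Index Terms*— Federated learning, secure aggregation, top-K sparsification, error accumulation, minimax lower bounds.**

## I. Introduction

In federated learning (FL), users train a shared model by sending gradients to a server [2]. Secure aggregation (SA) protects these gradients by revealing only their sum [3]. To save bandwidth, a user may send only the $K$ largest of its $d$ entries and carry the remainder into the next round. This is top-K sparsification with error accumulation [4], [5].

Sami and Güler [1] found that the combination is unsafe when the selected coordinates are public. If the model is frozen, each aggregate is a known linear combination of the $N$ local gradients, which the server can try to separate by least squares. When the system has full column rank, this recovers the gradients exactly. Full rank requires at least $N$ rounds. For top-K it may never occur, because two users can follow the same schedule forever.

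In this work, we ask what the server can recover without any rank condition. In [1], the coordinates supply only the coefficients of the linear system. Under top-K they also depend on the data, since an entry is sent when its accumulated value reaches the current selection threshold. That threshold is private and can fluctuate by a constant factor indefinitely. We show that the server can measure it from the waiting times of one large coordinate, which we call a *clock*.

Our contributions are as follows.

1) We give a linear-time attack that estimates $|\Delta|/\|\Delta\|_1$ from one user's coordinates. Its error bound holds for every frozen gradient and every initial error, and does not involve $N$. The bound is small when the gradient is spread over many more than $K$ entries and has a suitable clock.
2) We prove that, over the class in the abstract, the attack is minimax optimal up to an absolute constant. This remains true against attacks that see all aggregates and collude with $N-2$ users.
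3) We show that counting how often each coordinate is selected can leave a constant error on inputs where our error is arbitrarily small.
4) We extend the upper bound, for a given clock, to gradients with bounded zero-mean noise.

For example, suppose that $\|\Delta\|_2^2=O(\|\Delta\|_1^2/d)$, that one entry is about $\sqrt{d/K}$ times the mean magnitude, and that the initial error is bounded as above. Then $(d/K)^{3/2}$ rounds give error $O(\sqrt{K/d})$. No number of further rounds improves this order in the worst case.

## II. Related Works

Multi-round attacks on SA were developed in [6], [7] from variations in user participation. Reference [1] uses variations in the coordinates instead, and accounts for error accumulation. These attacks all invert the aggregates. Reference [8] reconstructs data from compressed gradients whose values are visible.

The sensitivity of top-K coordinates is known. Kato, Cao and Yoshikawa [9] infer labels from them experimentally. Vithana and Ulukus [10] control coordinate leakage with multiple servers. Coordinate-hiding SA is constructed in [1] for rand-K, and by Tang, Zhu and Tang [11] for top-K. We know of no earlier matching bounds for recovering a frozen gradient's magnitudes from its coordinates.

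Reading a signal from its threshold crossings is the principle of time encoding [12]. Strom [13] uses a fixed, known threshold to compress gradients. In our problem the threshold is unknown and is itself driven by the gradient. For $K=1$, the frozen dynamics are the Reduce-Max rule for bamboo garden trimming [14], whose largest accumulated value is bounded in [15], [16]. Our proof instead bounds the total variation of the squared threshold. The lower bound applies the standard two-point method to a family of periodic trajectories.

## III. Problem Formulation

We follow the model of [1], with $N\ge2$ users and $1\le K<d$. The target is user 1, who takes part in rounds $t\in[J]$. We omit its index. In round $t$ it forms

$$\widetilde\Delta^t=\mathbf e^{t-1}+\Delta^t$$

and selects a set $\mathcal K^t$ of $K$ entries of largest magnitude, with arbitrary tie-breaking. It submits to SA the vector $\mathbf x^t$ that equals $\widetilde\Delta^t$ on $\mathcal K^t$ and zero elsewhere. It keeps the error $\mathbf e^t=\widetilde\Delta^t-\mathbf x^t$.

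Except in Theorem 3, the model is frozen, so that $\Delta^t=\Delta\ne0$. The initial error $\mathbf e^0$ is unknown to the server. It is zero if the model is frozen from the start, and is generally nonzero otherwise.

*1) Threat Model:* Our attack sees only $\mathcal K^1,\dots,\mathcal K^J$. For the lower bound, we give the server the *full view*. This consists of the coordinates of all users, all aggregates $\sum_i\mathbf x_i^t$, and the gradients and errors of users $3,\dots,N$.

*2) Reconstruction Goal:* The coordinates do not change if $(\Delta,\mathbf e^0)$ is rescaled, or if the sign of an entry is flipped in both vectors. We therefore estimate the *profile*

$$\pi(\ell)\triangleq|\Delta(\ell)|/\|\Delta\|_1,\qquad \ell\in[d].$$

The loss is $\mathrm{TV}(\widehat\pi,\pi)=\frac12\|\widehat\pi-\pi\|_1$. For probability vectors, this equals both $\sum_\ell(\widehat\pi(\ell)-\pi(\ell))_+$ and $\sum_\ell(\pi(\ell)-\widehat\pi(\ell))_+$.

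Our bounds use three scale-free parameters,

$$\beta\triangleq\frac{K\|\Delta\|_2^2}{\|\Delta\|_1^2},\qquad \rho\triangleq\frac{K\|\mathbf e^0\|_\infty}{\|\Delta\|_1},\qquad P_c\triangleq\frac{\|\Delta\|_1}{K|\Delta(c)|}\in(0,\infty].\tag{1}$$

The first is $K$ divided by the effective number of entries of $\Delta$. Cauchy–Schwarz gives $\beta\ge K/d$. The second measures the initial error. We call $P_c$ the *nominal period* of coordinate $c$. It is the time that $c$ needs to accumulate the value $\|\Delta\|_1/K$.

Our question is the following.

- How accurately can the server recover $\pi$ in $J$ rounds, and do the aggregates help in the worst case?

## IV. Reconstruction From the Coordinates

Fix a coordinate $c$, and cut $[J]$ after every round in which $c$ is selected. We call the resulting intervals the *frames* of $c$. Let $g_c(t)$ be the length of the frame containing round $t$, and define

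$$G_c\triangleq\frac1J\sum_{t=1}^Jg_c(t),\qquad z_c(\ell)\triangleq\sum_{t:\,\ell\in\mathcal K^t}g_c(t),\qquad \widehat\pi_c\triangleq\frac{z_c}{KJG_c}.\tag{2}$$

Thus each selection is weighted by the current waiting time of $c$. Since $\|z_c\|_1=KJG_c$, the estimate $\widehat\pi_c$ is a probability vector.

**Algorithm 1** Reconstruction From Top-K Coordinates

**Input:** Sets $\mathcal K^1,\dots,\mathcal K^J$ and a target period $P>0$.
**Output:** An estimate of $\pi$.

1. Compute $G_c$ for every $c\in[d]$.
2. Choose as the clock a coordinate $c$ that minimizes $|\log(G_c/P)|$.
3. Return $\widehat\pi_c$.

The algorithm takes $O(KJ+d)$ arithmetic operations.

## V. Discussion

Let $\theta_t$ be the $K$-th largest magnitude in $\widetilde\Delta^t$. An entry that grows slowly is typically sent with magnitude close to $\theta_t$. This also applies to the clock, so $g_c(t)|\Delta(c)|$ approximates $\theta_t$. Hence $z_c(\ell)|\Delta(c)|$ approximates the total magnitude sent on coordinate $\ell$, which is about $J|\Delta(\ell)|$.

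There are three sources of error. Waiting times are integers, which costs $1/G_c$. The threshold moves between two selections of the clock, which costs $\beta G_c$. Some of the gradient is still unsent after round $J$, which costs $d/(KJ)$.

The second is the main difficulty, because the threshold need not converge. However, it can rise in one round by no more than the gradient magnitude of any selected entry. So the increase of $\theta_t^2$ can be charged to the products $|\mathbf x^t(\ell)\Delta(\ell)|$. These sum to about $J\|\Delta\|_2^2$ for every schedule.

## VI. Theoretical Analysis

For $Q>0$, define

$$\varepsilon(Q)\triangleq\frac2Q+3\beta Q+(1+2\rho)^2\frac d{KJ}.\tag{3}$$

**Theorem 1 (Reconstruction):** *For every frozen gradient, every initial error, and every $c\in[d]$,*

$$\mathrm{TV}(\widehat\pi_c,\pi)\le\varepsilon(G_c).$$

*If some coordinate has nominal period in $[P/2,2P]$, then Algorithm 1 has error at most $5\varepsilon(P)$.*

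*Proof:* See Apps. A and B. □

To state the converse, let $\mathcal G(P,L)$ be the set of pairs $(\Delta,\mathbf e^0)$ with $\beta\le5/L$, $\rho\le2$, and $P_c\in[P/2,2P]$ for some $c$. Let $\mathcal E^*$ be the minimax expected error in estimating the target's profile from the full view, when every user's pair lies in $\mathcal G(P,L)$. Estimators may be randomized and computationally unbounded.

**Theorem 2 (Optimality):** *Let $P\ge4$ be an integer, and let $L$ be a positive multiple of $2P$ with $L\le\min\{d/(2K),\,KP^2\}$. For all $N\ge2$ and $J\ge1$,*

$$\frac M{200}\le\mathcal E^*\le125M,\qquad M\triangleq\min\Big\{1,\ \frac1P+\frac PL+\frac d{KJ}\Big\}.$$

*Algorithm 1 meets the upper bound using only the target's coordinates.*

*Proof:* On $\mathcal G(P,L)$ we have $5\varepsilon(P)\le10/P+75P/L+125d/(KJ)$, so Theorem 1 gives the upper bound. The lower bound is proved in App. C. □

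*Remark 1:* Up to constants, both upper limits on $L$ are needed for the class to be nonempty. Indeed, $\beta\ge K/d$ and $\beta\ge1/(KP_c^2)$. Taking $P$ even and $L=P^2=\Theta(d/K)$ gives the error floor $\Theta(\sqrt{K/d})$ stated in Section I.

*Remark 2:* In the hard instances, two users select the same coordinates in every round. The matrix in [1, Eq. (17)] then has two equal columns for every coordinate. Its least-squares solution is not unique, while Theorem 1 still applies.

The weights in (2) cannot simply be dropped.

**Proposition 1 (Failure of Counting):** *For every integer $P\ge4$ and every $d\ge2KP^2$, there is a pair $(\Delta,\mathbf e^0)$ with the following property as $J\to\infty$. The normalized selection counts have limiting error at least $1/500$, whereas $\widehat\pi_c$ has limiting error $O(1/P)$ for some $c$.*

*Proof:* See App. C. □

We next allow the gradient to vary between rounds, as it does under minibatch sampling.

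**Theorem 3 (Noisy Gradients):** *Let $\Delta^t=\Delta+\xi^t$, where $\xi^t$ has mean zero given the preceding rounds and $|\xi^t(\ell)|\le\sigma_\ell$. Put $v_\ell=|\Delta(\ell)|+\sigma_\ell$, $\beta_v=K\|v\|_2^2/\|\Delta\|_1^2$, and $\kappa=\|v\|_1/\|\Delta\|_1$. For every fixed $c$ with $\Delta(c)\ne0$,*

$$\mathbb E\,\mathrm{TV}(\widehat\pi_c,\pi)=O\Big(\frac1{P_c}+\beta_vP_c+\frac{\sigma_c}{|\Delta(c)|\sqrt{P_c}}+(\kappa+\rho)^2\frac d{KJ}\Big),$$

*where the implied constant is absolute.*

*Proof:* See Apps. A and B. □

*Remark 3:* A profile can expose the data. For a single sample $\mathbf a$, the gradient of a fully connected first layer has the form $\boldsymbol\delta\mathbf a^{\mathrm T}$ [17]. Suppose this block carries a fraction $\mu>0$ of $\|\Delta\|_1$. Conditioning $\pi$ on the block and summing over its rows gives $|\mathbf a|/\|\mathbf a\|_1$. Conditioning multiplies total variation distance by at most $1/\mu$, and summing does not increase it. A profile error $\epsilon$ therefore yields $|\mathbf a|/\|\mathbf a\|_1$ within $\epsilon/\mu$. For nonnegative pixels, this vector is the image up to brightness.

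## VII. Conclusion

We determined, up to an absolute constant, how well a server can recover the profile of a frozen gradient in $\mathcal G(P,L)$ under top-K SA with public coordinates. The coordinates alone attain the optimal rate. Adding users or masking the values more strongly therefore cannot stop this attack. This supports hiding the coordinates, as proposed in [1] and carried out for top-K in [11].

Our constants are not optimized, and the guarantees are informative only for small $\beta$. The upper bounds cover $\mathbf e^0=0$, but the lower bound uses $\mathbf e^0\neq0$. Whether a model frozen from the very first round permits a better rate remains open.

## Appendix A
## Deterministic Estimates

We work in the setting of Theorem 3. The frozen case is $\sigma=0$, for which $\beta_v=\beta$ and $\kappa=1$. Everything in this appendix holds for each realization of the noise.

Write $w=|\Delta|$, and rescale so that $\|w\|_1=K$. Then

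$$\pi=w/K,\quad P_c=1/w_c,\quad\|v\|_2^2=\beta_vK,\quad\|v\|_1=\kappa K,\quad\|\mathbf e^0\|_\infty=\rho.$$

For $t\in[J]$, let $\theta_t$ be the $K$-th largest magnitude in $\widetilde\Delta^t$. Set $\theta_0=\rho$ and $\theta_{J+1}=0$. The selection rule gives $\|\mathbf e^t\|_\infty\le\theta_t$ for $0\le t\le J$. Consequently,

$$\theta_t\le|\mathbf x^t(\ell)|\le\theta_{t-1}+v_\ell\qquad\text{for }\ell\in\mathcal K^t.\tag{4}$$

Let $m_\ell=\sum_{t=1}^J|\mathbf x^t(\ell)|$. For a frame $I$ of coordinate $\ell$, let $\zeta_I(\ell)=\sum_{t\in I}\xi^t(\ell)$.

**Lemma 1:** *We have $m_\ell\le\rho+Jv_\ell$, and*

$$\|m-Jw\|_1\le(\kappa+2\rho)d+\sum_\ell\sum_I|\zeta_I(\ell)|,$$

*where the inner sum is over the frames of $\ell$.*

*Proof:* At the end of a frame $I=(s,s']$ of $\ell$,

$$\widetilde\Delta^{s'}(\ell)=\mathbf e^s(\ell)+|I|\Delta(\ell)+\zeta_I(\ell),$$

and $\mathbf e^s(\ell)=0$ unless $s=0$. The magnitudes of these end values sum to $m_\ell+|\mathbf e^J(\ell)|$. This gives the first claim, and also

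$$|m_\ell-Jw_\ell|\le\rho+|\mathbf e^J(\ell)|+\sum_I|\zeta_I(\ell)|.$$

Removing the $K$ largest entries gives $\|\mathbf e^t\|_1\le(1-K/d)(\|\mathbf e^{t-1}\|_1+\kappa K)$. By induction, $\|\mathbf e^J\|_1\le\max\{\rho,\kappa\}d$. Summing over $\ell$ completes the proof. □

Define the rises $R_t=(\theta_t^2-\theta_{t-1}^2)_+$ and the falls $F_t=(\theta_{t-1}^2-\theta_t^2)_+$. Let $R=\sum_{t=1}^JR_t$. By telescoping, $\sum_{t=1}^{J+1}F_t=\rho^2+R$.

**Lemma 2:** *We have $R\le2\beta_vJ+2\rho\kappa$.*

*Proof:* By (4), every $\ell\in\mathcal K^t$ satisfies

$$R_t\le2\theta_t(\theta_t-\theta_{t-1})_+\le2|\mathbf x^t(\ell)|v_\ell.$$

Average over $\ell\in\mathcal K^t$ and sum over $t$. Lemma 1 then gives

$$R\le\frac2K\sum_\ell m_\ell v_\ell\le\frac2K\big(J\|v\|_2^2+\rho\|v\|_1\big)=2\beta_vJ+2\rho\kappa.\qquad\square$$

Now fix a clock $c$, and drop it from the notation in (2). For a frame $I=(s,s']$ of $c$, with length $g=s'-s$, put

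$$\eta_I=|\mathbf e^s(c)|+|\zeta_I(c)|+\sigma_c.$$

The clock is not selected strictly between $s$ and $s'$. Therefore

$$\theta_{s'-1}\ge|\mathbf e^{s'-1}(c)|\ge(g-1)w_c-\eta_I.\tag{5}$$

If $I$ is not the last frame, the clock is selected in round $s'$, so

$$\theta_{s'}\le|\mathbf x^{s'}(c)|\le gw_c+\eta_I.\tag{6}$$

Let $Z=\sum_I\eta_I^2$. Since $\sum_I|I|^2=JG$, Cauchy–Schwarz gives $\sum_I|I|\eta_I\le\sqrt{JGZ}$.

**Lemma 3:** *For $Q>0$, let $y=z/(KJQ)$ and*

$$E(Q)=\frac2Q+2\beta_vQ+2\sqrt{\frac{GZ}J}+\frac{(2\rho\kappa+\rho^2)Q}J+\frac{\|m-Jw\|_1}{KJ}.$$

*(a) If $Q\ge P_c$, then $\sum_\ell(y(\ell)-\pi(\ell))_+\le E(Q)$.*

*(b) If $Q\le P_c$, then $\sum_\ell(\pi(\ell)-y(\ell))_+\le E(Q)$.*

*Proof:* Put $u=1/Q$.

(a) Here $u\le w_c$. By (4),

$$\sum_\ell(uz(\ell)-m_\ell)_+\le K\sum_t(ug(t)-\theta_t)_+.$$

Fix a frame $I=(s,s']$ of length $g$. Round $s'$ contributes at most $ug$ to the sum over $t$. If $g\ge2$, let

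$$a=u(g-1)-\eta_I,\qquad D=\max_{s<t<s'}(a-\theta_t)_+.$$

Each of the other $g-1$ rounds contributes at most $u+\eta_I+D$.

Suppose that $D>0$. Then $D\le a\le ug$ and $a-D=\min_{s<t<s'}\theta_t$. Also $a\le\theta_{s'-1}$ by (5). Hence

$$aD\le a^2-(a-D)^2\le\theta_{s'-1}^2-\min_{s<t<s'}\theta_t^2\le\sum_{t\in I}R_t.$$

It follows that

$$(g-1)D=\frac{(a+\eta_I)D}u\le\frac1u\sum_{t\in I}R_t+g\eta_I,$$

and this also holds when $D=0$. The frame thus contributes at most $2ug+2g\eta_I+u^{-1}\sum_{t\in I}R_t$. Summing over the frames gives

$$\sum_\ell(uz(\ell)-m_\ell)_+\le K\Big(2uJ+2\sqrt{JGZ}+\frac Ru\Big).\tag{7}$$

(b) Here $u\ge w_c$. Combining (4) with $v_\ell\le u+v_\ell^2/(4u)$ gives

$$\sum_\ell(m_\ell-uz(\ell))_+\le K\sum_t(\theta_{t-1}-ug(t))_++KJu+\frac{KJ\beta_v}{4u}.$$

Fix a frame $I$ of length $g$, and let $a=ug+\eta_I$. Let $F_I=\sum_{t\in I}F_t$, adding $F_{J+1}$ if $I$ is the last frame. The threshold at the end of this range is at most $a$, by (6) or because $\theta_{J+1}=0$. So for $t\in I$,

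$$(\theta_{t-1}-ug)_+\le\eta_I+\frac{(\theta_{t-1}^2-a^2)_+}{2a}\le\eta_I+\frac{F_I}{2ug}.$$

Since $\sum_IF_I=\rho^2+R$, we obtain

$$\sum_\ell(m_\ell-uz(\ell))_+\le K\Big(uJ+\sqrt{JGZ}+\frac{\rho^2+R}{2u}+\frac{J\beta_v}{4u}\Big).\tag{8}$$

In (7) and (8), replace $m$ by $Jw$ at an additive cost of $\|m-Jw\|_1$. Apply Lemma 2 and divide by $KJ$. Both bounds are then at most $E(Q)$. □

## Appendix B
## Proofs of Theorems 1 and 3

### A. Proof of Theorem 1

In the frozen case, $Z\le\rho^2$ and $\|m-Jw\|_1\le(1+2\rho)d$. Since $\beta\ge K/d$,

$$2\rho\sqrt{G/J}\le\beta G+\frac{\rho^2}{\beta J}\le\beta G+\rho^2\frac d{KJ}.\tag{9}$$

For $Q\le d/K$, the terms of $E(Q)$ other than $2/Q+2\beta Q$ therefore total at most $\beta G+(1+4\rho+2\rho^2)d/(KJ)$. Hence

$$E(Q)\le\varepsilon(Q)+\beta(G-Q).\tag{10}$$

If $G>d/K$, then $\varepsilon(G)>1$ and the first claim is immediate. Otherwise take $Q=G$, so that $y=\widehat\pi_c$. At least one part of Lemma 3 applies. Either one-sided sum equals $\mathrm{TV}(\widehat\pi_c,\pi)$, so (10) proves the first claim.

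For the second claim, we may assume that $\varepsilon(P)\le1/5$. Let $c^*$ have nominal period $Q\in[P/2,2P]$. Then $\varepsilon(Q)\le2/5$ and $\beta Q\le2/15$, and in particular $Q\le d/K$. Both parts of Lemma 3 apply to $c^*$, and $\|y\|_1=G_{c^*}/Q$. By (10),

$$|G_{c^*}/Q-1|\le\tfrac25+\tfrac2{15}|G_{c^*}/Q-1|.$$

Thus $|G_{c^*}/Q-1|\le1/2$, and $G_{c^*}\in[P/4,3P]$. The clock chosen by Algorithm 1 therefore has $G_c\in[P/4,4P]$. Its error is at most $\varepsilon(G_c)\le4\varepsilon(P)$. □

### B. Proof of Theorem 3

We may assume that $d\le KJ$ and $\beta_vP_c\le1$, since otherwise the bound is trivial. As $\beta_v\ge K/d$, this gives $P_c\le d/K$.

Expanding the squares shows that $\sum_I\zeta_I(\ell)^2$ equals $\sum_t\xi^t(\ell)^2$ plus cross terms. Each cross term is twice the product of $\xi^t(\ell)$ and the noise accumulated earlier in the same frame. The latter is determined by the preceding rounds, so the cross terms have mean zero. Hence

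$$\mathbb E\sum_I\zeta_I(\ell)^2\le J\sigma_\ell^2.\tag{11}$$

All coordinates together have at most $KJ+d\le2KJ$ frames. By Lemma 1, (11) and Cauchy–Schwarz,

$$\frac{\mathbb E\|m-Jw\|_1}{KJ}\le(\kappa+2\rho)\frac d{KJ}+\sqrt{2\beta_v}.$$

The clock has at most $J$ frames, so (11) also gives $\mathbb EZ\le6J\sigma_c^2+3\rho^2$.

Apply both parts of Lemma 3 with $Q=P_c$. Put $\delta=\|y-\pi\|_1$, so that $G/P_c\le1+\delta$. Then

$$\delta\le A+B\sqrt{1+\delta},\qquad B=4\sqrt{P_cZ/J},$$

where $A$ is twice the sum of the terms of $E(P_c)$ other than the square root. If $B\le1/2$, this implies $\delta\le2(A+B)$. Since $\widehat\pi_c=y/\|y\|_1$, in every case

$$\mathrm{TV}(\widehat\pi_c,\pi)\le\min\{1,\delta\}\le2(A+B).$$

Using $2\sqrt{\beta_v}\le1/P_c+\beta_vP_c$, we get

$$\mathbb EA=O\Big(\frac1{P_c}+\beta_vP_c+(\kappa+\rho)^2\frac d{KJ}\Big),\qquad \mathbb EB=O\Big(\sigma_c\sqrt{P_c}+\rho\sqrt{P_c/J}\Big).$$

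Finally, $2\rho\sqrt{P_c/J}\le\beta_vP_c+\rho^2d/(KJ)$ as in (9), and $\sigma_c\sqrt{P_c}=\sigma_c/(w_c\sqrt{P_c})$. □

## Appendix C
## Proofs of the Lower Bounds

### A. Periodic Trajectories

Fix a period $L\ge2$ and a set $\mathcal S$ of residues modulo $L$ that contains $0$. Let $a(t)\ge1$ be the distance from $t$ back to the preceding integer whose residue is in $\mathcal S$. Let $H$ be a positive $L$-periodic function such that

(i) $H(t)>(1-1/L)H(t+1)$ for all $t$;

(ii) $H(t)>a(t)$ for $t\notin\mathcal S$, and $H(t)\le a(t)$ for $t\in\mathcal S$.

We build a pair $(\Delta,\mathbf e^0)$ from $H$. One coordinate, the clock, has gradient $1$ and initial error $0$. For each $t\in[L]$, there are $K-\mathbb 1\{t\in\mathcal S\}$ *bulk* coordinates of phase $t$. Each has gradient $H(t)/L$ and initial error $(L-t)H(t)/L$. This uses at most $KL$ coordinates, and the rest are zero.

**Lemma 4:** *In every round $t$, the selected coordinates are the bulk coordinates of phase $t$ modulo $L$, together with the clock if $t\in\mathcal S$.*

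*Proof:* We use induction on $t$. Before selection in round $t$, the clock holds $a(t)$. For $0\le j<L$, a coordinate of phase $t+j$ holds $(1-j/L)H(t+j)$. For $j\ge1$, Bernoulli's inequality and (i) give

$$(1-j/L)H(t+j)\le(1-1/L)^jH(t+j)<H(t).$$

By (ii), the $K$ stated coordinates hold at least $H(t)$, and all others hold strictly less. Selecting them and adding the gradient gives the asserted values for round $t+1$. □

The schedule therefore depends only on $\mathcal S$ and $L$, and not on $H$.

### B. Lower Bound in Theorem 2

Let $\mathcal S$ be the multiples of $P$, and write $k(t)=(-t)\bmod P$. Consider $H_i=P(1-\psi_i)$ for $i=0,1,2$, where

$$\psi_0(t)=0,\qquad\psi_1(t)=\frac{k(t)}{2L},\qquad\psi_2(t)=\frac{(-t)\bmod L}{PL}.$$

In each case, $0\le\psi_i<1/4$ and $\psi_i(t)-\psi_i(t+1)\le1/(2L)$. So $H_i(t+1)-H_i(t)\le P/(2L)<H_i(t+1)/L$, which is (i). For $t\notin\mathcal S$, we have $a(t)=P-k(t)$ and $P\psi_i(t)<k(t)$. For $t\in\mathcal S$, we have $H_i(t)\le P=a(t)$. This verifies (ii).

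Call the resulting inputs instances 0, 1 and 2. Instance 3 is obtained from instance 0 by giving each unused coordinate the gradient $\min\{P/(2J),KP/d\}$ and zero initial error. There are at least $d/2$ such coordinates. During $J$ rounds they hold at most $P/2$, while the selected entries hold $P$. By Lemma 4, all four instances select the same coordinates in rounds $1,\dots,J$.

*Membership in the class.* Instance 0 has $\|\Delta\|_1=KP$. All four instances have $\|\Delta\|_1\in[3KP/4,2KP]$ and $\|\mathbf e^0\|_\infty\le P$. So the clock has nominal period in $[3P/4,2P]$, and $\rho\le4/3$. The assumptions on $L$ give

$$\|\Delta\|_2^2\le1+\frac{KP^2}L+\frac{K^2P^2}d\le\frac{5KP^2}{2L}.$$

Hence $\beta\le40/(9L)$, and all four instances lie in $\mathcal G(P,L)$.

*Separation.* Let $\pi_i$ be the profile of instance $i$. Every bulk entry of $\pi_0$ is $1/(KL)$. For $i=1,2$, an entry of phase $t$ in $\pi_i$ is $A_i(1-\psi_i(t))/(KL)$, for a constant $A_i\ge1$.

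For instance 1, each value $k\in\{1,\dots,P-1\}$ of $k(t)$ occurs on $KL/P$ coordinates. For every real $k_0$,

$$\sum_{k=1}^{P-1}|k-k_0|\ge\lfloor(P-1)^2/4\rfloor\ge P^2/8.$$

Taking $k_0=2L(1-1/A_1)$ gives

$$\|\pi_1-\pi_0\|_1\ge\frac1P\cdot\frac{A_1}{2L}\cdot\frac{P^2}8\ge\frac P{16L}.$$

For instance 2, pair the coordinates of phase $t$ with those of phase $t+L/2$. The two phases have equally many coordinates, because $P$ divides $L/2$. There are $(KL-L/P)/2\ge3KL/8$ pairs. The two entries of a pair are equal in $\pi_0$, and differ by at least $1/(2PKL)$ in $\pi_2$. Hence $\|\pi_2-\pi_0\|_1\ge3/(16P)$.

For instance 3, the added mass is $\mu KP$, where $\min\{d/(4KJ),1/2\}\le\mu\le1$. Hence

$$\mathrm{TV}(\pi_3,\pi_0)=\frac\mu{1+\mu}\ge\frac18\min\Big\{1,\frac d{KJ}\Big\}.$$

Together, these bounds show that $\mathrm{TV}(\pi_i,\pi_0)\ge M/96$ for some $i\in\{1,2,3\}$.

*Indistinguishability.* Give instance $i$ to user 1, and instance 0 to all other users. Now exchange the inputs of users 1 and 2. This changes no coordinate set, no aggregate, and no input of users $3,\dots,N$. The full view is therefore the same in both scenarios. By the triangle inequality, every estimator has expected error at least $M/192$ in one of them. □

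### C. Proof of Proposition 1

Let $s_0=0$, and let $s_{j+1}$ be the first integer $t>s_j$ with $t-s_j\ge P+t/(2P)$. Let $L$ be the first of these times that is at least $P^2$. All gaps up to $L$ lie in $[P,2P]$, so $P^2\le L<2P^2$. Let $\mathcal S$ consist of the times $s_j<L$, and set

$$H(t)=P+\frac t{2P},\qquad0\le t<L.$$

Condition (ii) holds by construction. Condition (i) holds because $H$ rises by at most $1/(2P)<P/L$ in each round.

By Lemma 4, every bulk coordinate is selected once per period, so their limiting normalized counts are all equal. Pair phase $t$ with phase $t+\lfloor L/2\rfloor$, for $0\le t<\lfloor L/2\rfloor$. This gives at least $K\lfloor L/2\rfloor-L/P\ge KL/12$ disjoint pairs of coordinates. Since $KP\le\|\Delta\|_1\le3KP$, the profile entries in each pair differ by at least

$$\frac{\lfloor L/2\rfloor}{2P\cdot L\cdot3KP}\ge\frac1{18KL}.$$

The counts therefore have limiting total variation error at least $1/432$.

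On the other hand, $\beta\le1/(KP^2)+4/L\le5/P^2$, and the clock's value of $G_c$ has a limit in $[P,2P]$. Theorem 1 bounds the limiting error of $\widehat\pi_c$ by $32/P$. □
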